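# Learning Deterministic Policies under Gradient Domination: The Minimax Rate in Every Action Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

*Policy gradient* (PG) methods learn with stochastic policies, but the policy that is deployed is often deterministic. When the deterministic objective is weakly gradient dominated, the phased method `PES` of Montenegro et al. (2025) finds a near-optimal deterministic policy with $\widetilde{\mathcal O}(\epsilon^{-5})$ trajectories. We show that the best possible exponent depends on the action dimension $d$ and equals $\min\{2+d/2,\,5\}$. The upper bound is attained by `VES`, which explores with Gaussian noise of fixed size and anneals the noise only inside its estimator. It needs a subset of the assumptions of `PES`, improves monotonically, and has a sample complexity linear in the number of parameters and polynomial in the horizon. For scalar actions, the rate drops from $\epsilon^{-5}$ to $\epsilon^{-5/2}$. We also prove a lower bound that matches up to logarithms for every $d$ and every learner, even with linear policies and horizon two. The gain is statistical: the update of `VES` is a search whose running time is exponential in the number of parameters.

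## 1. Introduction

In continuous-control *reinforcement learning* (RL), *policy gradient* (PG) methods explore by perturbing the actions (Williams, 1992) or the parameters (Sehnke et al., 2010) of a deterministic controller. The perturbation is usually switched off at deployment. The relevant cost is therefore the number of trajectories needed to find a good *deterministic* policy.

Montenegro et al. (2024) bound this number by $\widetilde{\mathcal O}(\epsilon^{-5})$, using a static stochasticity $\sigma$ of order $\epsilon$. Montenegro et al. (2025, Theorem 6.1) obtain the same last-iterate rate with `PES`, which starts from a large $\sigma$ and lowers it to $\epsilon$ over a sequence of phases. Their theorem assumes that the environment is smooth in the action and that the deterministic objective satisfies *weak gradient domination* (WGD). For comparison, the optimal *stochastic* policy can be learned with $\widetilde{\Theta}(\epsilon^{-2})$ trajectories (Fatkhullin et al., 2023; Cesani et al., 2026). This leaves a gap of three powers of $\epsilon$ and a natural question: *how many trajectories does an optimal deterministic policy really cost?*

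**Original Contribution.** We determine the exponent for every action dimension $d$. It is $\omega_d:=\min\{2+d/2,\,5\}$.

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge 6$ |
|---|---|---|---|---|---|---|
| `PES` (upper bound) | 5 | 5 | 5 | 5 | 5 | 5 |
| This work (upper and lower bound) | **2.5** | **3** | **3.5** | **4** | **4.5** | 5 |

- In Section 3, we describe `VES` (Virtual Exploration Schedule). It evaluates all deterministic policies in a neighborhood from a single batch, using signed importance weights. Section 4 bounds the bias and variance of these weights.
- In Section 5, we prove that `VES` converges in the last iterate with $\widetilde{\mathcal O}(d_\Theta\,\epsilon^{-\omega_d})$ trajectories, where $d_\Theta$ is the number of parameters. For $d\le6$, both the number of phases and $1/\sigma$ are only polylogarithmic in $1/\epsilon$.
- In Section 6, we prove that every learner needs $\widetilde\Omega(\epsilon^{-\omega_d})$ trajectories, already when $d_\Theta=\mathcal O(\log(1/\epsilon))$.

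Section 7 covers related work. All proofs are in the appendices.

## 2. Deterministic Policies and Gaussian Exploration

**Notation.** Norms are Euclidean or operator norms, $(x)^+:=\max\{0,x\}$, and $\mathbb N$ contains $0$. A function is $L$-LC if it is $L$-Lipschitz, and $L$-LS if its gradient is $L$-Lipschitz. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_d)$.

**Markov Decision Processes.** An MDP has a state space $\mathcal S$, actions in $\mathcal A=\mathbb R^d$, a transition density $p(s'|s,a)$, a reward with $|r(s,a)|\le R_{\max}$, an initial distribution $\rho_0$, a discount $\gamma\in[0,1]$, and a horizon $T$. We take $T$ finite and treat $T=\infty$ in Remark 5.1. A trajectory $\tau=(s_0,a_0,\dots,s_{T-1},a_{T-1})$ has return $R(\tau):=\sum_{t<T}\gamma^tr(s_t,a_t)$. Its absolute value is at most $\bar R:=R_{\max}\sum_{t<T}\gamma^t$.

**Policies.** The learner is given deterministic policies $\mu_\theta:\mathcal S\to\mathcal A$, with $\theta\in\mathbb R^{d_\Theta}$, and an initial parameter $\theta_0$. The expected return of $\mu_\theta$ is $J_D(\theta)$, and $J_D^*:=\sup_\theta J_D(\theta)$. The Gaussian policy $\pi_{\theta,\sigma}$ has density $\varphi_\sigma(a-\mu_\theta(s))$ and expected return $J_A(\theta,\sigma)$.

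**Assumption 2.1** (Regularity). *For all $s,s'$, the function $\log p(s'|s,\cdot)$ is $L_p$-LC and $L_{2,p}$-LS, the function $r(s,\cdot)$ is $L_r$-LC and $L_{2,r}$-LS, and $\theta\mapsto\mu_\theta(s)$ is $L_\mu$-LC.*

**Assumption 2.2** (WGD above the Initial Performance). *$J_D$ is differentiable, and every $\theta$ with $J_D(\theta)\ge J_D(\theta_0)$ satisfies*
$$J_D^*-J_D(\theta)\le\alpha_D\|\nabla J_D(\theta)\|+\beta_D .$$

These are weakened forms of Assumptions 4.3 and 4.2 of Montenegro et al. (2025), both of which their Theorem 6.1 requires. We do not need $J_D$ or $\mu_\theta$ to be smooth, and we place no domination condition on $J_A$.

**Remark 2.1** (Why a superlevel set?). If WGD holds on all of $\mathbb R^{d_\Theta}$, every policy is already $\beta_D$-optimal. Indeed, $J_D$ is bounded, so $J_D+\lambda\|\cdot-\theta\|$ has a minimizer $\theta'$ for each $\lambda>0$. It satisfies $J_D(\theta')\le J_D(\theta)$ and $\|\nabla J_D(\theta')\|\le\lambda$, whence $J_D^*-J_D(\theta)\le\alpha_D\lambda+\beta_D$. This consequence of the principle of Ekeland (1974) is noted in arXiv:2612.38297 (Theorem 3.5). Assumption 2.2 avoids the degeneracy.

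Without loss of generality, $\alpha_D,L_\mu\ge1$ and $L_p>0$. We define
$$\Lambda:=\max\Big\{1,\ \tfrac52d(L_p^2+L_{2,p}),\ \tfrac52d\,L_{2,r}/R_{\max}\Big\},\qquad L_J:=TL_\mu(L_r+L_p\bar R).$$

## 3. `VES`: Algorithm Description

`VES` always acts with stochasticity $\sigma$. The decreasing schedule $\sigma_l:=2^{-l}\sigma$ enters only through the kernels
$$K_0:=\varphi_\sigma,\qquad K_l:=\varphi_{\sigma_l}-\varphi_{\sigma_{l-1}}\quad(l\ge1).$$
Their partial sums converge weakly to a point mass, which corresponds to acting without noise.

**Signed Weights.** Let $\tau$ be drawn with $\pi_{\bar\theta,\sigma}$, and let $\theta$ be a target parameter. For $\mathbf l=(l_0,\dots,l_{T-1})\in\mathbb N^T$, let $|\mathbf l|_1$ be the sum of its entries and $|\mathbf l|_0$ the number of nonzero entries. Given $M,b\in\mathbb N$, define
$$w_{t,l}:=\frac{K_l(a_t-\mu_\theta(s_t))}{\varphi_\sigma(a_t-\mu_{\bar\theta}(s_t))},\qquad \mathcal I:=\{\mathbf l:|\mathbf l|_1+b|\mathbf l|_0\le M+b\},\qquad W_\theta(\tau):=\sum_{\mathbf l\in\mathcal I}\prod_{t<T}w_{t,l_t}.$$
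A single step may thus be annealed down to $\sigma_M$, but several steps must share the budget. The weight is cheap to compute: it is the sum of the coefficients of degree at most $M+b$ in $\prod_t\big(w_{t,0}+\sum_{l=1}^Mw_{t,l}X^{l+b}\big)$.

---

**Algorithm 1** `VES`.

**Input:** $\theta_0$, stochasticity $\sigma$, integers $M,b$, radius $\zeta$, tolerance $\eta$, phases $P$, batch size $N=N_1N_2$.

Let $\mathcal C$ be a maximal $(\eta/L_J)$-separated subset of $\{x:\|x\|\le\zeta\}$ that contains $0$.

**for** $k=0,\dots,P-1$ **do**

1. Collect $N_1$ groups of $N_2$ trajectories with $\pi_{\theta_k,\sigma}$.
2. For each $\theta\in\theta_k+\mathcal C$, let $\widehat J(\theta)$ be the median of the group averages of $W_\theta(\tau)R(\tau)$, with $\bar\theta=\theta_k$.
3. Let $\theta'$ maximize $\widehat J$. Set $\theta_{k+1}=\theta'$ if $\widehat J(\theta')>\widehat J(\theta_k)+2\eta$, and $\theta_{k+1}=\theta_k$ otherwise.

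**Return** $\theta_P$.

---

**Theoretical Motivation.** By WGD, a ball of radius $\sigma$ offers an improvement of order $\sigma\epsilon$. Detecting it requires virtual noise of size $h\approx\sqrt{\sigma\epsilon}$. Ordinary importance weights would inflate the variance by $(\sigma/h)^{dT}$, whereas the signed weights inflate it by roughly $(\sigma/h)^d$. Over $1/\sigma$ phases, the cost is about
$$\sigma^{-1}(\sigma\epsilon)^{-2}(\sigma/h)^d=\epsilon^{-2-d/2}\,\sigma^{d/2-3}.$$
A small $\sigma$ therefore helps only when $d>6$. The next two sections make this calculation rigorous.

## 4. The Effects of Virtual Stochasticity

The first result says that the bias is comparable to that of annealing *every* step to $\sigma_M$.

**Lemma 4.1** (Bias). *Under Assumption 2.1, $J_D$ is $L_J$-LC. If $4^bT\Lambda\sigma^2\le1/(M+1)$, then for all $\theta,\bar\theta$,*
$$\big|\mathbb E[W_\theta(\tau)R(\tau)]-J_D(\theta)\big|\le2\bar RT\Lambda\sigma^24^{-M}.$$

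The second says that the variance is comparable to that of annealing *one* step.

**Lemma 4.2** (Second Moment). *Under Assumption 2.1, if $\|\theta-\bar\theta\|\le\sigma/(L_\mu\sqrt T)$ and $2^{bd/2}\ge4TM$, then*
$$\mathbb E[W_\theta(\tau)^2R(\tau)^2]^{1/2}\le V:=\sqrt e\,\bar R\,\big(1+4TM\,2^{dM/2}\big).$$

Neither lemma requires regularity in the state.

## 5. `VES`: Convergence

We first turn WGD into a guarantee of progress within a ball.

**Lemma 5.1** (Local Progress). *Let $\operatorname{gap}(\theta):=(J_D^*-\beta_D-J_D(\theta))^+$. Under Assumption 2.2, if $J_D(\theta)\ge J_D(\theta_0)$ and $\zeta>0$, some $\theta'$ with $\|\theta'-\theta\|\le\zeta$ satisfies $\operatorname{gap}(\theta')\le\frac{\alpha_D}{\alpha_D+\zeta}\operatorname{gap}(\theta)$.*

**Parameters.** Fix $\epsilon\in(0,\bar R]$ and $\delta\in(0,1)$. Set
$$\sigma_{\min}:=\frac{\epsilon}{80\alpha_DL_\mu\bar R\Lambda T^{3/2}},\qquad \bar M:=\Big\lceil\log_4\frac1{\sigma_{\min}}\Big\rceil,$$
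$$b:=\Big\lceil\frac2d\log_2(4T\bar M)\Big\rceil,\qquad \sigma_{\max}:=\frac{2^{-b}}{\sqrt{T\Lambda(\bar M+1)}}.$$
For any $\sigma\in(0,\sigma_{\max}]$, set
$$M:=\Big\lceil\log_4\frac{\sigma}{\sigma_{\min}}\Big\rceil^+,\quad \zeta:=\frac{\sigma}{L_\mu\sqrt T},\quad \eta:=\frac{\zeta\epsilon}{20\alpha_D},\quad P:=\Big\lceil\frac{2\alpha_D}{\zeta}\log\frac{4\bar R}{\epsilon}\Big\rceil.$$
Finally, let $N_2:=\lceil64V^2/\eta^2\rceil$, and let $N_1$ be the least odd integer above $8\log(P|\mathcal C|/\delta)$.

**Theorem 5.2** (`VES` Convergence). *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, the sequence $J_D(\theta_k)$ is nondecreasing and*
$$J_D^*-J_D(\theta_P)\le\epsilon+\beta_D .$$
*The number of trajectories is*
$$NP=\widetilde{\mathcal O}\left(\frac{d_\Theta\,\alpha_D^3L_\mu^3\bar R^2\,T^{7/2}\,2^{dM}}{\sigma^3\epsilon^2}\right).$$
*In particular, take $\sigma=\sigma_{\max}$ if $d\le6$, and $\sigma=\min\{\sigma_{\min},\sigma_{\max}\}$ otherwise. Then*
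$$NP=\widetilde{\mathcal O}\Big(\operatorname{poly}(\alpha_D,L_\mu,\Lambda,T)\;d_\Theta\,(\bar R/\epsilon)^{\min\{2+d/2,\,5\}}\Big).$$

Choosing $\delta=\epsilon/(2\bar R)$ gives $J_D^*-\mathbb E[J_D(\theta_P)]\le2\epsilon+\beta_D$, which is the form of the guarantee for `PES`. The exponent is strictly below $5$ for all $d\le5$. For $d\le6$, the stochasticity $\sigma_{\max}$ shrinks only polylogarithmically with $\epsilon$. The agent thus never has to act with noise of order $\epsilon$, which `PES` must do in its final phases.

The improvement has two costs. The bound contains a factor $d_\Theta$, which the action-based version of `PES` avoids. Moreover, the set $\mathcal C$ searched in each phase has size exponential in $d_\Theta$.

**Remark 5.1** (Infinite horizon). For $\gamma<1$ and an infinite horizon, use $\bar R=R_{\max}/(1-\gamma)$ and replace $T$ by $1/(1-\gamma)$ in $L_J$. Truncate trajectories at $T=\widetilde{\mathcal O}(1/(1-\gamma))$, chosen so that $\gamma^T\bar R\le\eta/4$. The proof leaves room for this extra bias, so Theorem 5.2 holds for the untruncated objective.

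## 6. Sample Complexity Lower Bound

We now allow arbitrary randomized learners, whose actions may depend on the entire history. This includes action-based and parameter-based exploration with any static, scheduled, or learned stochasticity.

**Theorem 6.1** (Lower Bound). *For every $d\ge1$ there are $c,C>0$ such that the following holds for all sufficiently small $\epsilon$. There are a linear policy class $\mu_\theta(s)=A_s\theta$, with $d_\Theta\le C\log(1/\epsilon)$, and a family of MDPs with $T=2$ and $\gamma=R_{\max}=1$, such that:*

*(i) every MDP in the family satisfies Assumption 2.1 with all constants at most $1$, and Assumption 2.2 with $\theta_0=0$, $\alpha_D=1$, $\beta_D=0$; moreover, $J_D$ is $1$-LC and $1$-LS;*

*(ii) for every learner that uses at most $c\,\epsilon^{-\omega_d}/\log^C(1/\epsilon)$ trajectories, there is an MDP in the family on which its output $\widehat\theta$ has $J_D^*-J_D(\widehat\theta)>\epsilon$ with probability at least $2/3$.*

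Hence no bound that is polynomial in $d_\Theta$ can have a smaller exponent than Theorem 5.2. Montenegro et al. (2025, Remark 6.1) suggest that Hessian-aided subroutines would give $\widetilde{\mathcal O}(\epsilon^{-4})$. Theorem 5.2 is faster than this for $d\le3$, and Theorem 6.1 excludes such a rate under Assumption 2.2 for $d\ge5$.

**The Hard Instances.** We hide a random *key* at each node of a binary tree with about $1/\epsilon$ leaves. The objective guides the parameter to a node's key once the keys of both children are in place. This provides an ascent route to the optimum and yields WGD. We then write the objective as an average of functions of $d$ linear measurements of $\theta$, which serve as the actions. Following the whole route costs about $\epsilon^{-5}$ trajectories, and searching directly for the root key costs about $\epsilon^{-2-d/2}$. The proof shows that no strategy beats both.

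## 7. Related Work

**Convergence Rates.** Under WGD on a stochastic objective, vanilla PG needs $\widetilde{\mathcal O}(\epsilon^{-3})$ trajectories (Yuan et al., 2022). Hessian-aided and variance-reduced methods need $\widetilde{\mathcal O}(\epsilon^{-2})$ (Fatkhullin et al., 2023; Cesani et al., 2026), and the latter work proves a matching lower bound. The constants in these upper bounds diverge as $\sigma\to0$. The closest works to ours are those of Montenegro et al. (2024; 2025), whose setting we adopt.

**Evaluating Deterministic Policies.** Kernel importance weights were studied by Kallus & Zhou (2018). For scalar actions and $n$ trajectories, Kallus & Uehara (2020) obtain a mean squared error of $n^{-4/(T+4)}$ with products of kernels. They improve it to $n^{-4/5}$ when accurate estimates of action values and state density ratios are available. Our weights need no such estimates. They apply the sparse tensor construction of Smolyak (1963), which also underlies multi-index Monte Carlo (Haji-Ali et al., 2016). Maximizing an importance-weighted estimate near the current policy follows Metelli et al. (2018), and the median of means goes back to Nemirovsky & Yudin (1983).

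**Lower Bounds.** The rate $\epsilon^{-2-d/2}$ is the classical one for noisy global optimization of a smooth function on a $d$-dimensional cube (see Wang et al., 2018). The hidden bumps used to prove it violate WGD. Hiding a monotone path is a standard device in nonconvex optimization (Vavasis, 1993; Carmon et al., 2020). Ou et al. (2027) use recursive paths and a random breakpoint to study exact gradient queries in fixed dimension, and our random cut in Appendix C.4 is similar in spirit. They too find a threshold at dimension six, but for stationarity and for the dimension of the optimization variable. Our construction also borrows binary tree pebbling (Paterson & Hewitt, 1970) and Radon inversion (Helgason, 1999).

## 8. Conclusion

Under gradient domination of the deterministic objective, and with polynomial dependence on $d_\Theta$ allowed, the minimax sample complexity is $\epsilon^{-\min\{2+d/2,5\}}$ up to logarithms. For $d\le5$, it pays to keep the exploration large and anneal the estimator. We have not optimized the dependence on the horizon. Whether the faster rates can be attained in polynomial time remains open.

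## A. Proofs of Section 4

### A.1. Proof of Lemma 4.1

**One step.** We have $\|\nabla_ap\|\le L_pp$. Integrating along a segment gives $\|p(\cdot|s,a)-p(\cdot|s,a')\|_{L^1}\le L_p\|a-a'\|$. For bounded measurable $v$, the function $a\mapsto\int p(s'|s,a)v(s')\,ds'$ has gradient $\int p\,(\nabla_a\log p)\,v$. Differentiation under the integral is valid because $p(s'|s,a')\le e^{L_p\|a-a'\|}p(s'|s,a)$. This function is therefore $L_p\|v\|_\infty$-LC and $(L_p^2+L_{2,p})\|v\|_\infty$-LS.

It follows that the action values $Q_t(s,\cdot)$ of $\mu_\theta$ are $(L_r+L_p\bar R)$-LC. By telescoping, the return of any policy $\pi$ differs from $J_D(\theta)$ by
$$\mathbb E_\pi\sum_{t<T}\gamma^t\big[Q_t(s_t,a_t)-Q_t(s_t,\mu_\theta(s_t))\big].$$
Hence $J_D$ is $L_J$-LC, and $J_A(\theta,\sigma')\to J_D(\theta)$ as $\sigma'\to0$.

If $f$ is $L$-LS and $l\ge1$, a first-order Taylor expansion at $\mu$ gives
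$$\Big|\int K_l(a-\mu)f(a)\,da\Big|\le\tfrac L2d(\sigma_l^2+\sigma_{l-1}^2)=\tfrac52dL\sigma^24^{-l}.$$
Define
$$(\mathcal T_lv)(s):=\iint K_l(a-\mu_\theta(s))\,p(s'|s,a)\,v(s')\,ds'da,\qquad r_l(s):=\int K_l(a-\mu_\theta(s))\,r(s,a)\,da.$$
With $e_0:=1$ and $e_l:=\Lambda\sigma^24^{-l}$ for $l\ge1$, we obtain $\|\mathcal T_lv\|_\infty\le e_l\|v\|_\infty$ and $\|r_l\|_\infty\le e_lR_{\max}$.

**One multi-index.** Let $\Delta_{\mathbf l}:=\mathbb E[R(\tau)\prod_tw_{t,l_t}]$. The denominators of the weights cancel the behavior policy. The kernel $K_l$ has total mass $1$ if $l=0$ and $0$ otherwise. Thus
$$\Delta_{\mathbf l}=\sum_{u<T}\gamma^u\,\mathbb 1\{l_t=0\text{ for all }t>u\}\int\mathcal T_{l_0}\cdots\mathcal T_{l_{u-1}}r_{l_u}\,d\rho_0 ,$$
and so
$$|\Delta_{\mathbf l}|\le\bar R\,(\Lambda\sigma^2)^{|\mathbf l|_0}\,4^{-|\mathbf l|_1}.$$
In particular, the $\Delta_{\mathbf l}$ are absolutely summable. Their sum over $\{0,\dots,n\}^T$ telescopes to $J_A(\theta,\sigma_n)$, so their total sum is $J_D(\theta)$.

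**Omitted indices.** An index $\mathbf l\notin\mathcal I$ has $i:=|\mathbf l|_0\ge1$ and $n:=|\mathbf l|_1+b(i-1)>M$. At most $T^i\binom{n-1}{i-1}$ indices share a given pair $(i,n)$. With $y:=4^bT\Lambda\sigma^2\le1/(M+1)$,
$$\sum_{\mathbf l\notin\mathcal I}|\Delta_{\mathbf l}|\le\bar RT\Lambda\sigma^2\sum_{n>M}4^{-n}\sum_{i\ge1}\binom{n-1}{i-1}y^{i-1}=\bar RT\Lambda\sigma^2\sum_{n>M}4^{-n}(1+y)^{n-1}.$$
The last series has ratio at most $1/2$ and first term at most $e\,4^{-M-1}$. Its sum is at most $2\cdot4^{-M}$. ∎

### A.2. Proof of Lemma 4.2

For $h\le\sigma$, completing the square gives
$$\int\frac{\varphi_h(a-x)^2}{\varphi_\sigma(a)}\,da=\Big(\frac{\sigma^2}{h\sqrt{2\sigma^2-h^2}}\Big)^d\exp\Big(\frac{\|x\|^2}{2\sigma^2-h^2}\Big)\le\Big(\frac\sigma h\Big)^de^{\|x\|^2/\sigma^2}.$$
We apply this with $x=\mu_\theta(s_t)-\mu_{\bar\theta}(s_t)$, for which $\|x\|^2\le\sigma^2/T$. Conditionally on the history up to $s_t$, the $L^2$ norm of $w_{t,0}$ is at most $e^{1/(2T)}$. For $l\ge1$, that of $w_{t,l}$ is at most $2\cdot2^{dl/2}e^{1/(2T)}$. Conditioning backward in time yields
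$$\Big\|\prod_tw_{t,l_t}\Big\|_{L^2}\le\sqrt e\;2^{|\mathbf l|_0}\,2^{d|\mathbf l|_1/2}.$$
The set $\mathcal I$ contains at most $(TM)^i$ indices with $|\mathbf l|_0=i\ge1$, and each has $|\mathbf l|_1\le M-b(i-1)$. By the triangle inequality,
$$\|W_\theta\|_{L^2}\le\sqrt e\Big(1+2TM\,2^{dM/2}\sum_{i\ge1}\big(2TM\,2^{-bd/2}\big)^{i-1}\Big)\le\sqrt e\,\big(1+4TM\,2^{dM/2}\big).$$
The claim follows from $|R(\tau)|\le\bar R$. ∎

## B. Proofs of Section 5

### B.1. Proof of Lemma 5.1

We may assume $\operatorname{gap}(\theta)>0$. Let $\lambda:=\operatorname{gap}(\theta)/(\alpha_D+\zeta)$, and let $\theta'$ maximize $J_D-\lambda\|\cdot-\theta\|$ over the closed ball. Then
$$J_D(\theta')\ge J_D(\theta)+\lambda\|\theta'-\theta\|\ge J_D(\theta_0).$$
If $\theta'$ is on the boundary, then $\operatorname{gap}(\theta')\le\operatorname{gap}(\theta)-\lambda\zeta=\alpha_D\lambda$. If it is interior, maximality gives $\|\nabla J_D(\theta')\|\le\lambda$, and Assumption 2.2 gives the same bound. ∎

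### B.2. Proof of Theorem 5.2

**Estimation.** Since $\sigma\le\sigma_{\max}\le1$, we have $M\le\bar M$, and the hypotheses of Lemmas 4.1 and 4.2 hold. Since $\sigma4^{-M}\le\sigma_{\min}$, the bias is at most $2\bar RT\Lambda\sigma\sigma_{\min}=\eta/2$.

Condition on the earlier phases and fix a candidate $\theta$. By Chebyshev's inequality, each group average is within $\eta/4$ of its mean with probability at least $3/4$. By Hoeffding's inequality, so is the median with probability at least $1-e^{-N_1/8}$. A union bound shows that, with probability at least $1-\delta$, we have $|\widehat J-J_D|\le3\eta/4$ at every candidate of every phase. We work on this event and use only the bound $\eta$.

**Progress.** An accepted move increases $J_D$, so every iterate satisfies $J_D(\theta_k)\ge J_D(\theta_0)$. Whether or not the move is accepted, $J_D(\theta_{k+1})\ge\max_{\theta_k+\mathcal C}J_D-4\eta$. The set $\mathcal C$ is an $(\eta/L_J)$-net of the ball, so
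$$J_D(\theta_{k+1})\ge\max_{\|\theta-\theta_k\|\le\zeta}J_D(\theta)-5\eta.$$
Lemma 5.1 and $\zeta\le1\le\alpha_D$ now give
$$\operatorname{gap}(\theta_{k+1})\le\Big(1-\frac{\zeta}{2\alpha_D}\Big)\operatorname{gap}(\theta_k)+5\eta .$$
Therefore $\operatorname{gap}(\theta_P)\le2\bar Re^{-P\zeta/(2\alpha_D)}+10\alpha_D\eta/\zeta\le\epsilon$.

**Sample complexity.** A volume argument gives $|\mathcal C|\le(1+40\alpha_DL_J/\epsilon)^{d_\Theta}$. Hence $N_1=\widetilde{\mathcal O}(d_\Theta)$ and $NP=\widetilde{\mathcal O}(d_\Theta V^2\alpha_D^3\zeta^{-3}\epsilon^{-2})$, which is the first bound.

For the second bound, note that $\sigma_{\max}^{-1}=\widetilde{\mathcal O}(\Lambda^{1/2}T^{1/2+2/d})$. If $d\le6$, use $2^{dM}\le2^d\sigma_{\min}^{-d/2}$. If $d>6$, use $M=0$ and $\sigma^{-3}\le\sigma_{\min}^{-3}+\sigma_{\max}^{-3}$. ∎

## C. Proofs of Section 6

Throughout, $m$ is a large integer. The positive constants $c,C$ depend only on $d$ and may change between occurrences. We write $X\lesssim Y$ for $X\le Cm^CY$, and $\mathbf 1$ for an all-ones vector. We first build an unscaled objective $F$ and then realize it as an MDP.

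### C.1. The Objective

**Tree and slots.** Take a complete binary tree with leaves at level $0$ and root $o$ at level $m$. Write $j=j(v)$ for the level of a node $v$, $v^+$ for its parent, and $\operatorname{ch}(v)$ for its set of children.

List the nodes in post-order: left subtree, right subtree, then the node itself. Assign them consecutive *slots* $[t_v,t_v+3\cdot2^j]$, starting at $0$. A subtree rooted at level $j$ occupies length $3(j+1)2^j$, so the last slot ends at $\bar t:=3(m+1)2^m$.

The *life* of $v\ne o$ is the open interval from $t_v$ to the end of the slot of $v^+$. It has length at most $3(j+4)2^j$. The life of $o$ is $(t_o,7\bar t)$.

**Parameters and keys.** The parameter $\theta=(t,y)$ consists of a *clock* $t\in\mathbb R$ and $2m+1$ *registers* in $\mathbb R^{d+1}$. The root has one register. Every other level has two, one shared by its left children and one by its right children. Thus $d_\Theta=1+(2m+1)(d+1)$. We write $y_v$ for the register used by $v$. Nodes that share a register have disjoint lives, because their parents root disjoint subtrees.

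The key of $v$ is $x_v:=t_v\mathbf 1+2^j\xi_v$, where $\xi_v$ lies in the unit ball of $\mathbb R^{d+1}$. The vectors $(\xi_v)_v$ index the family of instances. For $t$ in the life of $v$,
$$\|x_v-t\mathbf 1\|_\infty\le R_j:=22(m+1)2^j.\tag{1}$$

**Scalar functions.** Let $S$ be the smooth step that rises from $0$ to $1$ on $[0,1]$, with $S'(z)\propto e^{-1/(z(1-z))}$. Since $S'$ is symmetric and unimodal, $\min\{S,1-S\}\le S'$. Define
$$\phi(z):=1-S\Big(\frac{z-1}3\Big),\qquad \kappa(z):=\int_0^z\big(S(u)-S(u-3\bar t)\big)\,du.$$
The function $\kappa$ is nondecreasing, vanishes for $z\le0$, and satisfies $\min\{z,3\bar t\}-1\le\kappa(z)\le3\bar t$. Moreover, $\kappa'=S$ on $(-\infty,3\bar t]$ and $\kappa\le\kappa'$ on $(-\infty,1]$.

**Bumps and guides.** Define
$$B_v:=\phi\big(\|y_v-x_v\|/2^{j/2}\big),\qquad G_v:=\sum_\varrho\varrho\,\phi\big(\|y_v-x_v\|/\varrho\big).$$
Here $\varrho$ ranges over the $\mathcal O(m)$ numbers $2^{i+j/2}\le3\sqrt{d+1}\,R_j$ with integer $i\ge-1$. Then $G_v\le Cm2^j$. With $c_0:=\min_{[3/2,3]}|\phi'|>0$,
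$$B_v<1\ \text{ and }\ \|y_v-x_v\|\le3\sqrt{d+1}\,R_j\quad\Longrightarrow\quad\|\nabla G_v\|\ge c_0.\tag{2}$$
Indeed, some $\varrho$ then has $\|y_v-x_v\|/\varrho\in[3/2,3]$, and all summands are radially nonincreasing.

**Clock functions.** With $z=(t-t_v)/2^j$, define
$$S_v(t):=S(z-1),\qquad \chi_v(t):=S(z)-S(z-2),$$
$$q_v(t):=18(m+3)(j+1)2^j+3(t-t_v),\qquad \psi_v:=(S_v-S_{v^+})\,q_v\ge0 .$$
For the root, we set $S_{o^+}(t):=S((t-6\bar t)/2^m)$. The function $\chi_v$ is supported in the slot of $v$ and equals $1$ wherever $0<S_v<1$.

In the slot of a non-leaf $v$, the bound on the lengths of lives gives
$$\sum_{u\in\operatorname{ch}(v)}q_u\le18(m+3)\big(j+\tfrac12\big)2^j\le\Big(1-\frac1{2m+2}\Big)q_v.\tag{3}$$

**The objective.** Let $\Gamma_v:=G_v\prod_{u\in\operatorname{ch}(v)}B_u+B_v\sum_{u\in\operatorname{ch}(v)}G_u$, and define
$$F(\theta):=-\kappa(|t-\bar t-1|)-\underbrace{\sum_i\kappa\big(|y_i-t|-R_{j(i)}\big)}_{\text{confinement}}-\underbrace{\sum_v\psi_v(1-B_v)}_{\text{penalty}}+\underbrace{\lambda\sum_v\chi_v\Gamma_v}_{\text{bonus}}.$$
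The index $i$ runs over all scalar register coordinates, and $j(i)$ is the level of the register. We take $\lambda=c/m$ small enough that $\lambda\Gamma_v\le2^j/(8\|S'\|_\infty)$. Since slots do not overlap, the bonus is at most $2^m/8$, and its $t$-derivative is at most $1/8$ in absolute value.

### C.2. Gradient Domination

**Lemma C.1.** *For every choice of keys: (i) $\max F=0$; (ii) $F\le-2^{m-1}$ wherever $B_o=0$; (iii) $-F(\theta)\lesssim2^m\|\nabla F(\theta)\|$ wherever $F(\theta)\ge F(0)$.*

*Proof.* **Result (i).** The bonus vanishes unless $t\in[0,\bar t]$. On that interval it is at most $(\bar t-t)/8\le\kappa(\bar t+1-t)$, so $F\le0$. Equality holds when $t=\bar t+1$, $y_o=x_o$, and all other registers equal $t\mathbf 1$.

**Result (ii).** If $t\in[\bar t-2^m,6\bar t]$, then $\psi_o\ge2^m$. Otherwise, $\kappa(|t-\bar t-1|)\ge2^m$. In both cases, $F\le-2^m+2^m/8$.

**Result (iii).** Suppose $F(\theta)\ge F(0)\ge-\bar t-1$. Then every $\kappa$ term is below $2\bar t$. Its argument is therefore below $3\bar t$, where $\kappa'=S$.

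Let $g:=\|\nabla F(\theta)\|$ and $\varpi:=1/(2m+2)$. Choose $g_0=c/m^2$ so that
$$g_0\le\lambda c_0\varpi\qquad\text{and}\qquad(6m+4+d_\Theta)\,g_0\le\tfrac12.$$
If $g\ge g_0$, the claim follows from $-F\le\bar t+1$. Assume from now on that $g<g_0$.

*Step 1: there is no cancellation in the registers.* Expand the bonus into its products. A term containing $x_v$ vanishes unless $t$ is in the life of $v$, and each register has at most one living node.

Fix a coordinate of a register whose living node is $v$. The partial derivative of every term is zero or points toward the corresponding coordinate of $x_v$. For the confinement term, this follows from (1). In a register with no living node, only the confinement acts. Hence the gradient of any single term with respect to any register has norm at most $g$.

In particular, each confinement term has $\kappa'\le g<1$, so its argument is below $1$. The confinement and its $t$-derivative are then at most $d_\Theta g$ in absolute value. By (1), every living node also satisfies the distance condition in (2).

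*Step 2: waiting nodes.* Call $v$ *waiting* if $S_v(t)=1$ and $S_{v^+}(t)=0$. There are at most $2m+1$ waiting nodes. Each has $\psi_v'=3$ and $\psi_v\ge3\cdot2^{j/2}$. By Step 1,
$$\min\{B_v,1-B_v\}\le\psi_v\|\nabla B_v\|\le g.$$
Its contribution $3(1-B_v)$ to the $t$-derivative of the penalty thus lies in $[0,3g]\cup[2,\infty)$.

*Step 3: the active node.* Call $v$ *active* if $0<S_v(t)<1$. At most one node is active, and it has $\chi_v(t)=1$. A node $u$ that is not waiting, not active, and not a child of the active node has $\psi_u=\psi_u'=0$.

The active node $v$ and its children $u$ contribute the following amount to the $t$-derivative of the penalty:
$$E=S_v'\Big[q_v(1-B_v)-\sum_uq_u(1-B_u)\Big]+3S_v(1-B_v)+3(1-S_v)\sum_u(1-B_u).$$
Applying Step 1 and (2) to the products in $\lambda\Gamma_v$ gives
$$B_v<1\ \Rightarrow\ \prod_uB_u\le\varpi,\qquad\qquad B_u<1\text{ for some child }u\ \Rightarrow\ B_v\le\varpi.$$
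Only two cases are therefore possible.

- $B_v$ and all the $B_u$ equal $1$. Then $E=0$. This is the only case for a leaf, whose empty product is $1$.
- Both $B_v\le\varpi$ and $\prod_uB_u\le\varpi$. The bracket is then nonnegative by (3), and $\sum_u(1-B_u)\ge1-\prod_uB_u\ge1-\varpi$. Hence $E\ge3(1-\varpi)\ge2$.

*Step 4: the clock.* All contributions in Steps 2 and 3 are nonnegative. If one of them were at least $2$, we would have $\partial_tF\le1+d_\Theta g-2+1/8<-g$, a contradiction. So $E=0$, and every waiting node has $1-B_v\le g$. It follows that
$$\kappa'(|t-\bar t-1|)\le(6m+4+d_\Theta)\,g+|\partial_t(\text{bonus})|<1.$$
Thus $|t-\bar t-1|<1$. In this range, the bonus vanishes identically, only the root is waiting, and no node is active. Using $\kappa\le\kappa'$, we conclude that
$$-F\le(6m+4+d_\Theta)\,g+d_\Theta g+q_o(t)\,g\lesssim2^mg.\qquad∎$$

### C.3. Realization with $d$-Dimensional Actions

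Let $n:=1+3(d+1)$, so that $n-d=2(d+2)$ is even. Let $\Pi$ be uniformly distributed over the $d\times n$ matrices with orthonormal rows. The next lemma is the classical Radon inversion formula.

**Lemma C.2.** *Let $h\in C^\infty(\mathbb R^n)$ be supported in a centered ball of radius $\lesssim1$, with all derivatives of order $0,\dots,2d+6$ of size $\lesssim1$. Then $h(z)=\mathbb E_\Pi[h_\Pi(\Pi z)]$, where each $h_\Pi\in C^\infty(\mathbb R^d)$ is supported in a centered ball of the same radius and has $C^2$ norm $\lesssim1$.*

*Proof.* Set $h_\Pi(a):=c_n(-\Delta_a)^{d+2}\int_{\ker\Pi}h(\Pi^\top a+z)\,dz$, where $\Delta_a$ is the Laplacian. The support and norm bounds are immediate. The Fourier transform is $\widehat{h_\Pi}(\xi)=c_n\|\xi\|^{n-d}\,\widehat h(\Pi^\top\xi)$, so
$$\mathbb E[h_\Pi(\Pi z)]=\frac{c_n}{(2\pi)^d}\int_{\mathbb R^d}\|\xi\|^{n-d}\,\mathbb E\big[\widehat h(\Pi^\top\xi)\,e^{i\langle\Pi^\top\xi,z\rangle}\big]\,d\xi.$$
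The vector $\Pi^\top\xi$ is uniform on the sphere of radius $\|\xi\|$ in $\mathbb R^n$. In polar coordinates, the right side is thus a constant multiple of the Fourier inversion integral for $h(z)$. We choose $c_n$ to make this constant $1$. ∎

**Atoms.** The key-dependent part of $F$ is a sum of *atoms*. The atoms *owned* by $v$ are $\psi_vB_v$ and the terms of $\lambda\chi_v\Gamma_v$ obtained by expanding each guide over $\varrho$. They involve only the keys of $v$ and its children.

The *type* $k$ of an atom records the level $j$ and register of its owner, which product it comes from, and $\varrho$. There are $\mathcal O(m^2)$ types, and a node owns at most one atom of each type.

Let $\theta_v$ have clock $t_v$, the keys of $v$ and its children in their registers, and $t_v\mathbf 1$ in all other registers. Then $\|\theta_v-t_v\mathbf 1\|\lesssim2^j$.

Let $D_k:\mathbb R^{d_\Theta}\to\mathbb R^n$ select the clock and the at most three registers used by type $k$. It divides the clock by $2^j$, divides each register by the scale of its $\phi$ factor, and pads with zeros. The atom of type $k$ owned by $v$ can then be written as
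$$2^j\,h^{k,v}\big(D_k(\theta-\theta_v)\big),$$
where $h^{k,v}$ does not depend on the keys. Give $h^{k,v}$ a factor $\phi(\|\cdot\|)$ in each padded block. It then satisfies the hypotheses of Lemma C.2, because lives have length $\lesssim2^j$, the clock cutoffs vary on scale at least $2^j$, and all amplitudes are $\lesssim2^j$.

All scales are at least $2^{j/2}/4$. For $j\ge1$, every atom has a factor $B_u$, whose scale is at most $2^{j/2}$. For $j=0$, the clock has scale $1$. Consequently,
$$\|D_k\|\le4\cdot2^{-j/2},\qquad\|D_k\mathbf 1\|\ge2^{-j/2}.$$

Define
$$A_{k,\Pi}:=2^{j/2-2}\,\Pi D_k,\qquad f_{k,v,\Pi}(a):=2^j\,h^{k,v}_\Pi\big(2^{2-j/2}(a-A_{k,\Pi}\theta_v)\big).$$
Then $\|A_{k,\Pi}\|\le1$, and the atom equals $\mathbb E_\Pi[f_{k,v,\Pi}(A_{k,\Pi}\theta)]$. The value, gradient, and Hessian of $f_{k,v,\Pi}$ have size $\lesssim2^j$, $\lesssim2^{j/2}$, and $\lesssim1$, respectively. Its support lies within distance $\lesssim2^{j/2}$ of $A_{k,\Pi}\theta_v$.

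**Overlap.** For all keys, this support lies in a key-independent ball $U_{k,v,\Pi}$ with center $t_vA_{k,\Pi}\mathbf 1$ and radius $\lesssim2^j$. We define this ball for every node $v$ of level $j$.

Let $e_k:=D_k\mathbf 1/\|D_k\mathbf 1\|$, so that $\|A_{k,\Pi}\mathbf 1\|\ge\|\Pi e_k\|/4$. The times $t_v$ at level $j$ are at least $2^j$ apart, and there are at most $2^m$ of them. Hence, for every $a$,
$$\#\{v\text{ of level }j:\ a\in U_{k,v,\Pi}\}\lesssim\Omega_k(\Pi):=\min\{2^m,\ 1/\|\Pi e_k\|\}.\tag{4}$$
The first coordinate of $\Pi e_k$ has a bounded density, so $Z_k:=\mathbb E[\Omega_k(\Pi)]\in[1,Cm]$.

**Contexts.** The key-free part of $F$ consists of $-\kappa(|t-\bar t-1|)-\sum_v\psi_v(t)$ and the confinement terms. Each of these $d_\Theta$ pieces has the form $f_0(\langle e,\theta\rangle)$ with $\|e\|=1$, $|f_0|\lesssim2^m$, and $|f_0'|,|f_0''|\lesssim1$.

A *context* $s$ is drawn by first choosing uniformly among the $H\lesssim1$ key-free pieces and types.

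- For a key-free piece, set $A_s\theta:=(\langle e,\theta\rangle,0,\dots,0)$ and $f_s(a):=Hf_0(a_1)$.
- For a type $k$, also draw $\Pi$ with density $\Omega_k/Z_k$ relative to the uniform law. Set $s=(k,\Pi)$, $A_s:=A_{k,\Pi}$, and
$$f_s:=\frac{HZ_k}{\Omega_k(\Pi)}\sum_vf_{k,v,\Pi},$$
where the sum is over the owners of atoms of type $k$.

Then $F(\theta)=\mathbb E_s[f_s(A_s\theta)]$. Neither $A_s$ nor the law of $s$ depends on the keys. By (4), we have $|f_s|,\|\nabla f_s\|\lesssim2^m$ and $\|\nabla^2f_s\|\lesssim1$. These bounds still hold if any set of atoms is deleted.

**The MDP.** For a small $\iota=cm^{-C}\le1$, let $\nu_s(a):=\iota^34^{-m}f_s(2^ma/\iota)$. A state is a pair $(s,z)$ with $z\in\{\pm1\}$. Its reward is $z$, and the policy plays $A_s\theta$ in it.

Under $\rho_0$, the context is drawn as above and the sign is uniform. The transition density relative to $\rho_0$ is
$$p\big((s',z')\,|\,(s,z),a\big)=1+z'\nu_s(a).$$
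With $T=2$ and $\gamma=1$,
$$J_D(\theta)=\mathbb E_s[\nu_s(A_s\theta)]=\iota^34^{-m}F(2^m\theta/\iota).$$

The value, gradient, and Hessian of $\nu_s$ have size $\lesssim\iota$. By Lemma C.1, $J_D^*-J_D\lesssim\iota\|\nabla J_D\|$ on $\{J_D\ge J_D(0)\}$. We fix $\iota$ so that the three sizes are at most $1/4$, even after deleting atoms, and so that WGD holds with $\alpha_D=1$. The gradient and Hessian of $\log p$ then have norm at most $1/3$ and $4/9$. This proves Theorem 6.1(i).

### C.4. Proof of Theorem 6.1(ii)

Draw the $\xi_v$ independently and uniformly from the unit ball, and consider a learner that uses $N$ trajectories. In trajectory $i$, it sees a fresh context $s_i$, plays $a_i$, and observes a sign with mean $\nu_{s_i}(a_i)$. Its other observations are independent of the keys, so we treat them as internal randomness.

**Cutting a path.** For a leaf $\ell$, consider the path from $\ell$ to the root. Let $\nu^\ell$ be obtained from $\nu$ by deleting all atoms owned by nodes of this path. A key appears only in atoms owned by its node or by that node's parent. Hence $\nu^\ell$ does not depend on any path key.

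Let $\Pi_1,\Pi_2,\Pi_3$ be the three $d\times(d+1)$ register blocks of $\Pi$, and set
$$\Xi(\Pi):=\sum_{i=1}^3\det(\Pi_i\Pi_i^\top)^{-1/2}\ge1.$$
We claim that $\mathbb E[\Xi]\le C$ under the uniform law. Write $\Pi=(XX^\top)^{-1/2}X$ with $X$ standard Gaussian. The $i$-th summand equals $\det(XX^\top)^{1/2}\det(X_iX_i^\top)^{-1/2}$. The second determinant is distributed as a product of independent $\chi^2$ variables with $2,\dots,d+1$ degrees of freedom, so its moment of order $-3/4$ is finite. The claim follows from Hölder's inequality.

**A deleted atom is rarely hit.** Fix a context $s=(k,\Pi)$ of level $j$ and an action $a$. Let $v$ be the path node at level $j$. At most one deleted atom affects $\nu_s$, namely the atom of type $k$ owned by $v$.

If $j\ge1$, this atom has a factor $B_u$, where $u$ is either $v$ or its child on the path. Given all other keys, $A_{k,\Pi}\theta_v$ is a fixed vector plus $c'\,\Pi_i\xi_u$, for some block $i$ and some $c'\ge2^{j-3}$. By the singular value decomposition, $\Pi_i\xi_u$ has density at most $C\det(\Pi_i\Pi_i^\top)^{-1/2}$. Therefore, over the path keys,
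$$\Pr\big(f_{k,v,\Pi}(a)\ne0\big)\lesssim2^{-jd/2}\,\Xi(\Pi).$$
For $j=0$ this bound is trivial. It follows that, for all values of the off-path keys,
$$\mathbb E_{\text{path keys}}\big[(\nu_s(a)-\nu_s^\ell(a))^2\big]\le\Phi_\ell(s,a):=Cm^C\,2^{2j-4m-jd/2}\,\frac{\Xi(\Pi)}{\Omega_k(\Pi)^2}\,\mathbb 1\{a\in U_{k,v,\Pi}\}.\tag{5}$$
We set $\Phi_\ell:=0$ on key-free contexts. The function $\Phi_\ell$ does not depend on any key.

**Choosing the path.** A node of level $j$ lies on a fraction $2^{j-m}$ of the paths. By (4),
$$\sup_a\ 2^{-m}\sum_\ell\Phi_\ell(s,a)\lesssim2^{-5m+j(3-d/2)}\,\frac{\Xi(\Pi)}{\Omega_k(\Pi)}\le2^{-m\omega_d}\,\frac{\Xi(\Pi)}{\Omega_k(\Pi)}.$$
The last inequality holds because the exponent is largest at $j=m$ if $d\le6$, and at $j=0$ if $d\ge6$.

In a context of type $k$, the matrix $\Pi$ has density $\Omega_k/Z_k$, so $\Xi/\Omega_k$ has mean at most $C$. Let $\mathbb P$ be the joint law of the keys and the interaction with the true MDP. Averaging over leaves shows that some leaf $\ell$ satisfies
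$$\mathbb E_{\mathbb P}\sum_{i\le N}\Phi_\ell(s_i,a_i)\lesssim N2^{-m\omega_d}.$$
If $N\le cm^{-C}2^{m\omega_d}$, this expectation is at most $10^{-3}$. Fix such a leaf.

**Change of measure.** Stop the learner just before it observes the $i$-th sign if $\sum_{i'\le i}\Phi_\ell(s_{i'},a_{i'})>10^{-2}$. This rule does not use the keys. By Markov's inequality, it is triggered with $\mathbb P$-probability at most $0.1$.

Let $\mathbb P'$ and $\mathbb P'_\ell$ be the joint laws of the keys, the internal randomness, and the transcript of the stopped learner, under $\nu$ and $\nu^\ell$ respectively. The KL divergence between signs with means $x,x'\in[-\frac14,\frac14]$ is at most $2(x-x')^2$. Under $\mathbb P'_\ell$, the path keys are independent of everything else. The chain rule and (5) give
$$\operatorname{KL}(\mathbb P'_\ell\,\|\,\mathbb P')\le2\,\mathbb E_{\mathbb P'_\ell}\sum_{i\text{ observed}}\Phi_\ell(s_i,a_i)\le0.02.$$
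By Pinsker's inequality, the two laws are within $0.1$ in total variation.

Consider the event that the learner is not stopped and $B_o(2^m\widehat\theta/\iota)>0$. Under $\mathbb P'_\ell$, the root key is independent of the output. The event thus has probability at most $(4\cdot2^{-m/2})^{d+1}\le0.1$ for large $m$. Adding the three bounds,
$$\mathbb P\big(B_o(2^m\widehat\theta/\iota)>0\big)\le0.3.$$
The same bound then holds for some fixed choice of keys. For that MDP, Lemma C.1 gives $J_D^*-J_D(\widehat\theta)\ge\iota^32^{-m-1}$ with probability at least $0.7$.

**Choosing $m$.** Take the largest $m$ with $\iota^32^{-m-1}>\epsilon$. Then $m\le\log_2(1/\epsilon)$ and $2^m\ge c\,\epsilon^{-1}/\log^C(1/\epsilon)$. Hence $d_\Theta\le C\log(1/\epsilon)$, and the argument applies to every $N\le c\,\epsilon^{-\omega_d}/\log^C(1/\epsilon)$. ∎
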